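# Sparse Phase Retrieval Off the Grid: 3k−1 Real and 5k−3 Complex Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many phaseless measurements determine $k$ spikes whose locations range over a continuum. On a finite grid, $2k$ real or $4k-2$ complex measurements suffice. We prove that these counts change at leading order without the grid. For real spikes on an interval, exactly $3k-1$ real measurements are necessary and sufficient. For complex spikes on an interval, robust recovery is possible with $5k-3$ measurements and requires $5k-O(\log k)$. For infinitely many $k$ the exact number is $5k-3$ on an interval and $6k-3$ in a disc. The lower bounds hold for every continuous measurement design. The upper bounds use explicit designs for which the phases are recovered in polynomial time, with no separation assumption. Finally, $3k-1$ is also a threshold for the finite problem in $\mathbb R^n$: it is the least number of measurements that admits a sign decoder whose arithmetic cost is independent of $n$.

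## I. Introduction

Let $\mathbb H$ be $\mathbb R$ or $\mathbb C$, let $\Omega$ be a set of locations, and let $a:\Omega\to\mathbb H^m$ be a *dictionary*. A $k$-sparse signal is a measure $\mu=\sum_{j=1}^k c_j\delta_{\tau_j}$ with $\tau_j\in\Omega$ and $c_j\in\mathbb H$, where zero amplitudes are allowed. We observe

$$y=|A\mu|,\qquad A\mu=\sum_{j=1}^k c_j\,a(\tau_j),\tag{1}$$

with the modulus taken entrywise, and wish to find $\mu$ up to a global phase.

When $\Omega$ has $n$ elements, $A$ is an $m\times n$ matrix. Akçakaya and Tarokh [1], and independently Wang and Xu [2], proved that $2k$ generic measurements then suffice over $\mathbb R$, and $4k-2$ over $\mathbb C$. Linear measurements also need $2k$ rows, so [1] concluded that signs appear to have little value. That paper asked for efficient algorithms and for necessary conditions over $\mathbb C$.

The benchmark in [1] is the Vandermonde design, which is decoded from $2k$ linear measurements by Prony's method or a Reed–Solomon decoder [3]. This design needs no grid, and the locator polynomial is found in a number of operations that depends only on $k$. These properties matter because atoms, stars and other point sources do not lie on a grid. We ask how many phaseless measurements are needed to retain them.

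Several sufficient conditions are known. Under non-collision assumptions, $O(k^2)$ Fourier magnitudes suffice [4], [5], and masked Fourier designs are studied in [6]. Applying ordinary phase retrieval to $2k$ moments uses $4k-1$ real measurements [7] or $8k-4$ complex ones [8], and works off the grid as well. The design of [9] determines almost every signal, up to two candidates, from $8k-3$ measurements. Dimension counting, as in [10], asks for about twice the number of real parameters. This gives about $4k$ for real spikes on an interval, $6k$ for complex spikes on an interval, and $8k$ for complex spikes in a disc. We know of no matching lower bounds in earlier work.

In this paper we replace these three counts by $3k-1$, $5k-3$ and $6k-3$. The first is optimal for every $k$, so off the grid the signs are worth exactly $k-1$ measurements. The other two are optimal among robust designs for infinitely many $k$, and $5k-3$ is always within $O(\log k)$ of optimal.

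Some of our tools have precedents. Sampling a modulus on two lines or circles that meet at an irrational angle is due to Jaming [11] and to Bodmann and Hammen [12]. Shrinking the location set to improve on a dimension count was used for $k$-regular maps in [13]. Topological lower bounds for phase retrieval appear in [14], and their relation to robustness in [15]. Lattice reduction was applied to phase retrieval in [16], [17].

Section II states the results, Section III proves them, and Section IV discusses what remains open.

## II. Problem Statement and Main Results

Let $\mathbb I=[0,1]$, and let $\mathbb D$ be the closed unit disc in $\mathbb C$. Dictionaries on these sets are always assumed continuous.

**Definition.** A dictionary $a$ is *$k$-injective* if, for $k$-sparse signals, $|A\mu|=|A\mu'|$ implies $\mu'=\theta\mu$ with $\theta\in\mathbb H$, $|\theta|=1$. It is *$k$-robust* if $Ba$ is $k$-injective for every $B\in\mathbb H^{m\times m}$ in some neighborhood of the identity.

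Any statement about generic measurements implies robustness. Indeed, if $B\varphi$ is $k$-injective for a fixed map $\varphi:\Omega\to\mathbb H^N$ and all $B$ in an open set of matrices, then these dictionaries are $k$-robust. Lemma 6 shows that robustness amounts to a stability inequality of the type used in [18].

Our designs are

$$a_\ell(\tau)=\frac1{1-\varepsilon\tau z_\ell},\qquad \varepsilon=2^{-C_0k^3},\tag{2}$$

where $C_0$ is a sufficiently large absolute integer. Put $\omega=(3+4\mathrm i)/5$. The nodes $z_\ell$ are the real numbers $j/(3k)$, $0\le j\le 3k-2$, together with the following.

| Case | $\mathbb H$ | $\Omega$ | Further nodes | $m$ |
|---|---|---|---|---|
| R | $\mathbb R$ | $\mathbb I$ | none | $3k-1$ |
| CI | $\mathbb C$ | $\mathbb I$ | $\omega j/(3k)$, $1\le j\le 2k-2$ | $5k-3$ |
| CD | $\mathbb C$ | $\mathbb D$ | $\omega j/(3k)$, $1\le j\le 3k-2$ | $6k-3$ |

**Theorem 1.** *A $k$-injective dictionary $a:\mathbb I\to\mathbb R^m$ exists if and only if $m\ge 3k-1$. The dictionary of case R is $k$-robust, and $\pm A\mu$ can be computed exactly from $|A\mu|$ with $O(k^3)$ arithmetic operations and comparisons.*

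For the complex case, let $m_\Omega(k)$ be the least $m$ for which a $k$-robust dictionary $\Omega\to\mathbb C^m$ exists. Let $\nu$ be the exponent of $2$ in $\binom{3k-2}{k-1}$. By Kummer's theorem, $\nu\le\log_2(3k-2)$, and $\nu=0$ when $k=2^r+1$ with $r\ge1$.

**Theorem 2.** *For every $k\geq1$,*

$$5k-4-2\nu\le m_{\mathbb I}(k)\le 5k-3,\qquad m_{\mathbb I}(k)\le m_{\mathbb D}(k)\le 6k-3 .$$

*If $\nu=0$, then $m_{\mathbb I}(k)=5k-3$ and $m_{\mathbb D}(k)=6k-3$. Every $k$-injective complex dictionary on $\mathbb I$ or $\mathbb D$, robust or not, has $m\ge4k-2$.*

In all three cases the phases can be restored efficiently from noisy data. What remains after that is the usual linear problem of locating the spikes. Write $d(u,v)=\min_{|\theta|=1}\|u-\theta v\|$.

**Theorem 3.** *Consider case R, CI or CD, and let $u=A\mu$ with $\mu$ any $k$-sparse signal. Let $\xi=2^{-b}\le\varepsilon$, and let $Y$ be a rational vector with $\|Y-|u|^2\|\le\xi\|u\|^2$. Given $Y$ and $b$, a deterministic algorithm returns $v$ with*

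$$d(u,v)\le 2^{O(k^3)}\xi\|u\|$$

*in time polynomial in $k$, $b$ and the bit length of $Y$.*

We now return to the finite problem of [1]. A *sign decoder* for $A\in\mathbb R^{m\times n}$ is an algebraic computation tree that maps $|Ax|$ to $\pm Ax$ for every $k$-sparse $x$. It may use the four arithmetic operations, comparisons and arbitrary real constants.

**Theorem 4.** *Fix $k$ and $m$. The following are equivalent.*

1. *There is a $D$ such that, for infinitely many $n$, some $A\in\mathbb R^{m\times n}$ with every $2k$ columns independent has a sign decoder of depth at most $D$.*
2. *$m\ge3k-1$.*

Thus for $k\ge2$ the bound $2k$ cannot be reached at a cost independent of $n$. A polylogarithmic dependence on $n$ is enough, however, for rational inputs.

**Theorem 5.** *Let $n\ge2k$. There is an integer $Z=2^{\operatorname{poly}(k,\log n)}$ with the following property. Draw integers $z_1,\dots,z_{2k}$ independently and uniformly from $(Z,2Z]$, and put $A_{\ell j}=1/(z_\ell-j)$. With probability at least $1-2^{-k}$, the vector $y=|Ax|$ determines every $k$-sparse $x\in\mathbb R^n$ up to sign, and a deterministic algorithm recovers every rational such $x$ in time polynomial in $k$, $\log n$ and the bit length of $y$.*

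## III. Proof of Main Results

### A. Notation and Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, of the entries of a matrix, or of the coefficients of a polynomial. For a polynomial $P$, the polynomials $\bar P$ and $\operatorname{Im}P$ are formed coefficientwise. For polynomials of degree $O(k)$ we use Gelfond's inequality

$$2^{-O(k)}\|F\|\|G\|\le\|FG\|\le2^{O(k)}\|F\|\|G\|.\tag{3}$$

If $a$ is $k$-injective, its values at any $2k$ distinct points are linearly independent. Otherwise a linear relation would split into two signals with disjoint supports and equal measurements.

**Lemma 6.** *A dictionary is $k$-robust if and only if its values at any $2k$ distinct points are independent and there is a $C$ such that*

$$\|uu^*-vv^*\|\le C\,\big\||u|^2-|v|^2\big\|\tag{4}$$

*for all $u=A\mu$ and $v=A\mu'$ with $\mu,\mu'$ $k$-sparse.*

*Proof.* Put $H=uu^*-vv^*$, so that $|Bu|^2-|Bv|^2=\operatorname{diag}(BHB^*)$. If (4) holds and $B$ is near the identity, this vector has norm at least $\|H\|/(2C)$. Hence $|Bu|=|Bv|$ forces $v=\theta u$, and independence gives $\mu'=\theta\mu$.

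If (4) fails, there are such matrices $H_n$ of norm one converging to a matrix $H$ with zero diagonal. Being nonzero and traceless, $H$ is indefinite. The form $b\mapsto bHb^*$ on row vectors vanishes at each coordinate vector $e_\ell$, and it takes both signs arbitrarily near $e_\ell$. Indeed, either its gradient there is nonzero, or its value at $e_\ell+tb$ is $t^2bHb^*$.

For large $n$, the form of $H_n$ therefore has a zero $b_\ell$ as close to $e_\ell$ as we wish. If $B$ has rows $b_\ell$, then $Ba$ is not $k$-injective. ∎

### B. The Rational Dictionaries

This subsection proves Theorem 3 and the robustness of (2). We write $s\lesssim t$ for $s\le2^{Ck^3}t$, where $C$ is absolute and independent of $C_0$. We write $O_*(t)$ for a quantity of norm $\lesssim t$. The constant $C_0$ is chosen last.

Put $[F]=(F(z_\ell))_\ell$. Interpolation at the nodes of either line amplifies errors by at most $2^{O(k\log 2k)}$. In particular, $\|F\|\lesssim\|[F]\|\lesssim\|F\|$ if $\deg F<2k$.

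Call a pair $P,Q\in\mathbb H[z]$ *admissible* if:

- $\deg P<k$, $\deg Q\le k$ and $Q(0)=1$;
- the other coefficients of $Q$ have real and imaginary parts in $[-k\varepsilon,k\varepsilon]$;
- in cases R and CI, $Q$ is real.

Then $Q(z_\ell)=1+O(k^2\varepsilon)$. Every $A\mu$ equals $[P/Q]$ for an admissible pair, with $Q=\prod_j(1-\varepsilon\tau_jz)$. A combination of $2k$ values of $a$ is given by a rational function with numerator of degree below $2k\le m$. So any $2k$ values at distinct points are independent.

Let $\zeta=\omega^2$. It is not a root of unity, and $25^j(\zeta^j-1)$ is a Gaussian integer. Hence $|\zeta^j-1|\ge25^{-j}$ for $j\ge1$.

**Lemma 7.** *If $\deg P<k$, $\|P\|=1$ and $\deg R<2k$, then*

$$\operatorname{dist}(R,\mathbb CP)\le2^{O(k^2)}\,\|R(z)P(\zeta z)-R(\zeta z)P(z)\|.$$

*Proof.* Let $W_j(z)=R(z)P(\zeta^jz)-R(\zeta^jz)P(z)$. Expanding both sides shows that

$$W_{j+1}(z)P(\zeta^jz)=W_j(z)P(\zeta^{j+1}z)+W_1(\zeta^jz)P(z).$$

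By (3) and induction, $\|W_j\|\le2^{O(k^2)}\|W_1\|$ for $0\le j<2k$. Write $p_\alpha,r_\alpha$ for the coefficients of $P,R$. Then $W_j$ is the value at $s=\zeta^j$ of

$$\sum_{\alpha,\beta}(r_\alpha p_\beta-r_\beta p_\alpha)z^{\alpha+\beta}s^\beta .$$

Interpolation in $s$ bounds each $|r_\alpha p_\beta-r_\beta p_\alpha|$ by $2^{O(k^2)}\|W_1\|$. The sum of their squares over $\alpha<\beta$ is $\operatorname{dist}(R,\mathbb CP)^2$. ∎

For $R\in\mathbb H[z]$ of degree below $2k$, let $L_PR$ be the vector with entries $\operatorname{Re}\big(\overline{P(z_\ell)}R(z_\ell)\big)$. In case CI only, append to it the $k$ coefficients of $\operatorname{Im}(\bar PR)$ in degrees $2k-1,\dots,3k-2$. These extra entries will be small because the locations are real, and this is what saves $k$ measurements. Let $T_P$ be the real subspace of those $R$ with $\operatorname{Im}\langle R,P\rangle=0$.

**Lemma 8.** *If $\deg P<k$, $\|P\|=1$ and $R\in T_P$, then $\|R\|\lesssim\|L_PR\|$.*

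*Proof.* Let $\|R\|=1$ and $\|L_PR\|\le\eta$ with $0<\eta\le1$. In this proof $K$ denotes varying factors of size $2^{O(k^2)}$.

The polynomial $G_1=\bar PR+P\bar R$ has degree at most $3k-2$, so the real nodes give $\|G_1\|\le K\eta$. In case R we have $G_1=2PR$, and (3) finishes the proof.

In the complex cases put

$$G_2(s)=\bar P(\bar\omega s)R(\omega s)+P(\omega s)\bar R(\bar\omega s).$$

We claim that $\|G_2\|\le K\eta^{1/k}$. In case CD this follows by interpolation at the $3k-1$ nodes on $\omega\mathbb R$, which include $0$.

In case CI, the coefficients of $\bar PR$ in degrees at least $2k-1$ are bounded by $K\eta$. Let $T=\eta^{-1/k}$. Applying (3) to $\bar P(Tz)$ and $R(Tz)$ gives

$$|p_\alpha r_\beta|\,T^{\alpha+\beta}\le K\big(T^{2k-2}+\eta T^{3k-2}\big)=2KT^{2k-2}.$$

Hence $|p_\alpha r_\beta|\le K\eta^{1/k}$ whenever $\alpha+\beta\ge2k-1$. This bounds the coefficients of $G_2$ in degrees at least $2k-1$. Interpolation at the $2k-1$ nodes on $\omega\mathbb R$ bounds the others, and the claim follows.

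Now

$$P(\zeta z)G_1(z)-P(z)G_2(\omega z)=\bar P(z)\big(R(z)P(\zeta z)-R(\zeta z)P(z)\big).$$

By (3) and Lemma 7, $\|R-\lambda P\|\le K\eta^{1/k}$, where $\lambda=\langle R,P\rangle$ is real. Then $\|G_1-2\lambda\bar PP\|\le K\eta^{1/k}$, so $|\lambda|\le K\eta^{1/k}$ as well. Thus $1=\|R\|\le K\eta^{1/k}$, which gives $\eta\ge2^{-O(k^3)}$. ∎

The next two lemmas provide an initial estimate and a step that improves it.

**Lemma 9.** *Let $u=[P/Q]$ with $(P,Q)$ admissible, $\frac12\le\|u\|\le2$, and $\|Y-|u|^2\|\le4\varepsilon$. From $Y$ alone one can compute $v$ with $d(u,v)\lesssim\varepsilon$. For rational $Y$ this takes polynomial time.*

*Proof.* We have $Y=|[P]|^2+O_*(\varepsilon)$. Interpolation at $2k-1$ real nodes gives $F=\bar PP+O_*(\varepsilon)$.

In case R, choose a node $z_\ell$ with $Y_\ell$ maximal. Let $f_j$ be the Taylor coefficients of $F/F(z_\ell)$ at $z_\ell$. Define $S=\sum_{j<k}s_j(z-z_\ell)^j$ by

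$$s_0=1,\qquad 2s_j=f_j-\sum_{0<i<j}s_is_{j-i}.$$

If $F$ were exactly $P^2$, this would give $P/P(z_\ell)$, whose Taylor coefficients are at most $2^{O(k\log2k)}$. Each of the $k$ steps multiplies errors by at most a factor of that size. So $S=P/P(z_\ell)+O_*(\varepsilon)$, and we take $v=\sqrt{Y_\ell}\,[S]$.

In the complex cases, interpolation at $2k-1$ nodes on $\omega\mathbb R$ and a rotation of the variable also give $G(z)=\bar P(z)P(\zeta z)+O_*(\varepsilon)$. Minimize

$$\|G(z)S(z)-F(z)S(\zeta z)\|$$

over polynomials $S$ of degree below $k$ having some coefficient equal to $1$. This amounts to $k$ least-squares problems. Dividing $P$ by its largest coefficient shows that the minimum is $\lesssim\varepsilon$. By (3) and Lemma 7, a minimizer satisfies $\operatorname{dist}(S,\mathbb CP)\lesssim\varepsilon\|S\|$. Take for $v$ the positive multiple of $[S]$ with squared norm $\sum_\ell Y_\ell$.

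In both cases the square root is needed only to relative accuracy $\varepsilon$. ∎

**Lemma 10.** *Let $u=[P_0/Q_0]$ and $v=[P/Q]$, where both pairs are admissible and both norms lie in $[\frac14,4]$. Let $\eta=d(u,v)$ and $\|Y-|u|^2\|\le\xi$. Let $\hat R\in T_P$ be the least-squares solution of*

$$L_P\hat R=\tfrac12(Y-|v|^2),$$

*where the right side is padded with zeros in case CI. Then*

$$d(u,v+[\hat R])\lesssim\varepsilon\eta+\eta^2+\xi .$$

*Proof.* Multiply $P_0$ by a phase so that $\|u-v\|=\eta$, and put $R=P_0Q-PQ_0$. Since $u-v=[R/(QQ_0)]$, we have $\|R\|\lesssim\eta$ and $u-v=[R]+O_*(\varepsilon\eta)$. Also $v=[P]+O_*(\varepsilon)$. Therefore, entrywise,

$$|u|^2-|v|^2=2\operatorname{Re}\big(\overline{[P]}\,[R]\big)+O_*(\varepsilon\eta+\eta^2).$$

In case CI the denominators are real, so $\operatorname{Im}(\bar PR)=QJ$ with $J=\operatorname{Im}(\bar PP_0)$. By (3), $\|J\|\lesssim\eta$. Since $\deg J\le2k-2$, the coefficients of $QJ$ in higher degrees are those of $(Q-1)J$, which are $O_*(\varepsilon\eta)$.

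Thus in every case $R$ solves the system up to $O_*(e)$, where $e=\varepsilon\eta+\eta^2+\xi$. Write $R=R'+\mathrm i\lambda P$ with $R'\in T_P$ and $\lambda$ real; in case R, $\lambda=0$. Both $R'$ and $\lambda$ are $O_*(\eta)$, and $L_PR'=L_PR$. Lemma 8 gives $\hat R=R'+O_*(e)$. Finally, $u=(1+\mathrm i\lambda)v+[R']+O_*(\varepsilon\eta)$, so

$$\exp(-\mathrm i\lambda)\,u=v+[\hat R]+O_*(e).\qquad∎$$

*Robustness of (2).* By Lemma 6 it suffices to prove (4). Normalize so that $1=\|u\|\ge\|v\|$, and put $\Delta=\||u|^2-|v|^2\|$ and $\eta=d(u,v)$. If $\Delta\ge\varepsilon$, then (4) holds with $C=2/\varepsilon$.

Otherwise Lemma 9, with $Y=|u|^2$, applies to both $u$ and $v$ and has the same output. Hence $\eta\lesssim\varepsilon$. Lemma 10 with $\xi=0$, followed by Lemma 8, gives

$$\eta\lesssim\|\hat R\|+\varepsilon\eta+\eta^2\lesssim\Delta+\varepsilon\eta .$$

For large $C_0$ the last term is absorbed. Thus $\|uu^*-vv^*\|\le2\eta\lesssim\Delta$. ∎

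*Proof of Theorem 3.* The case $Y=0$ is trivial. Otherwise scale $Y$ by a power of $4$ so that $\sum_\ell Y_\ell\in[\frac12,2]$. Then $\frac12\le\|u\|\le2$, and the noise is at most $4\xi$. Start from the estimate $v$ of Lemma 9 and repeat two steps.

1. Find an admissible pair minimizing the largest absolute real or imaginary part of $P(z_\ell)-v_\ell Q(z_\ell)$. This is a linear program.
2. Apply Lemma 10 to $[P/Q]$, round the result to accuracy $\xi$, and call it $v$.

Suppose that $d(u,v)=\eta$ before step 1. The true pair, with its numerator rotated, is feasible with objective at most $2\eta$. So $d(u,[P/Q])\lesssim\eta$.

Hence there is a $K=2^{O(k^3)}$, independent of $C_0$, such that the initial error is at most $K\varepsilon$ and each round replaces $\eta$ by at most $K(\varepsilon\eta+\eta^2+\xi)$. Choose $C_0$ so that $K(1+2K)\varepsilon\le\frac12$. Then the error stays at most $2K\varepsilon$, and each round replaces $\eta$ by at most $\eta/2+K\xi$. After $b$ rounds the error is at most $3K\xi$. Rounding keeps all bit lengths polynomial. ∎

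### C. Proof for the Real Case

*1) Exact decoding.* Robustness was proved above. Let $u=[P/Q]\ne0$ and $y=|u|$. The real procedure of Lemma 9, with $Y=y^2$ and $\sqrt{Y_\ell}=y_\ell$, commutes with scaling and uses only arithmetic and comparisons. After possibly replacing $u$ by $-u$, it gives $\|v-u\|\lesssim\varepsilon\|u\|$.

By interpolation of $P$, among any $k$ nodes there is one with $\|u\|\lesssim y_\ell$. Since $m=3k-1$, this bound holds for each of the $2k$ largest entries of $y$. For large $C_0$, the vector $v$ therefore has the correct signs at those nodes.

At these $2k$ nodes, solve $\hat P(z_\ell)=u_\ell\hat Q(z_\ell)$ for a nonzero pair with $\deg\hat P<k$ and $\deg\hat Q\le k$. Necessarily $\hat Q\neq0$. The polynomial $\hat PQ-P\hat Q$ has degree below $2k$ and has $2k$ zeros, so $\hat P/\hat Q=P/Q$. Cancelling common factors and evaluating gives $u$. The total cost is $O(k^3)$.

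*2) A reflection argument.* The lower bound works near a signal for which $k-1$ measurements vanish. Those measurements cannot distinguish a perturbation from its negative. We state the argument for both fields.

**Lemma 11.** *Let $\gamma_1,\dots,\gamma_k$ be continuous curves in $\mathbb H^m$, defined near $0\in\mathbb R$. For $\delta\in\mathbb R^k$, let $A(\delta)$ have columns $\gamma_j(\delta_j)$, and let $M(\delta)$ consist of its first $k$ rows. Assume:*

*(i) $M(0)$ is invertible, and $M(0)^{-1}e_1$ has no zero entry;*

*(ii) for all small $\delta$, the vectors $\gamma_j(\delta_j)$, together with those $\gamma_j(-\delta_j)$ for which $\delta_j\ne0$, are independent.*

*Suppose that $m\le3k-2$ if $\mathbb H=\mathbb R$, or $m\le4k-3$ if $\mathbb H=\mathbb C$. Then there are arbitrarily small $\delta$ and vectors $u\in\operatorname{range}A(\delta)$, $v\in\operatorname{range}A(-\delta)$ with $|u|=|v|$ and $d(u,v)>0$.*

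*Proof.* For small $t=(r,w,\delta)\in\mathbb R\times\mathbb H^{k-1}\times\mathbb R^k$, put

$$u(t)=A(\delta)M(\delta)^{-1}\binom{1+r}{w}.$$

Coordinates $2,\dots,k$ of $|u(t)|-|u(-t)|$ vanish identically. The other coordinates define a continuous odd map to $\mathbb R^{m-k+1}$. The parameter space has real dimension $2k$ over $\mathbb R$ and $3k-1$ over $\mathbb C$, which exceeds $m-k+1$. By the Borsuk–Ulam theorem, every small sphere about $0$ contains a $t$ with $|u(t)|=|u(-t)|$.

Suppose that $u(t)=\theta u(-t)$ with $|\theta|=1$. The first coordinate gives $\theta=1$ and $r=0$, and the next $k-1$ give $w=0$. So some $\delta_j$ is nonzero. By (ii), the coefficient of $\gamma_j(\delta_j)$ in $u(t)$ must vanish. For small $t$ this contradicts (i). ∎

*3) Choice of locations.* Let $a:\mathbb I\to\mathbb H^m$ be $k$-injective. For an open subinterval $J$, consider the collection of sets of coordinate functions that are linearly independent on $J$. This finite collection can only shrink when $J$ shrinks. Choose $J$ for which it is minimal.

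The values of $a$ on $J$ span at least $2k$ dimensions. After reordering, $a_1,\dots,a_k$ are therefore independent on $J$, and hence on every subinterval of $J$. Every nontrivial combination of them has a nowhere dense zero set in $J$. By cofactor expansion and induction, each minor of $(a_\ell(\tau_j))_{\ell,j\le k}$ is nonzero on a dense open subset of $J^k$.

Choose $(\tau_1,\dots,\tau_k)$ where all these minors are nonzero, and put $\gamma_j(s)=a(\tau_j+s)$. Condition (i) follows from Cramer's rule, and (ii) from the independence of any $2k$ values of $a$. Lemma 11 now gives $m\ge3k-1$ over $\mathbb R$ and $m\ge4k-2$ over $\mathbb C$. This completes Theorem 1 and proves the last sentence of Theorem 2. ∎

### D. Proof for the Complex Case

The upper bounds were proved in Section III-B, and $m_{\mathbb I}\le m_{\mathbb D}$ follows by restriction. Let $a:\Omega\to\mathbb C^m$ be $k$-robust.

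*1) Short secants.* Fix distinct interior points $\tau_1,\dots,\tau_k$ of $\Omega$. For a unit vector $c\in\mathbb C^k$, put $p(c)=\sum_jc_ja(\tau_j)$. Its norm is bounded below uniformly in $c$. For small $\eta>0$ and $|\delta|\le1$, put

$$g_j^\pm(\delta)=\tfrac12\big(a(\tau_j+\eta\delta)\pm a(\tau_j-\eta\delta)\big).$$

Here $\delta$ is real if $\Omega=\mathbb I$ and complex if $\Omega=\mathbb D$. The function $g_j^+$ is even and $g_j^-$ is odd. Define

$$\Phi(p,q)=\Big(\big(\operatorname{Re}\bar p_\ell q_\ell\big)_{\ell\le m},\ \operatorname{Im}p^*q\Big)\in\mathbb R^{m+1}.$$

**Lemma 12.** *The following holds for all sufficiently small $\eta$. Let $\|c\|=1$, and let $v\in\mathbb C^k$ and the displacements $\delta_1,\dots,\delta_k$ satisfy $\|(v,\delta)\|=1$. Suppose that $|c_j'-c_j|\le\eta$ for all $j$, and that $c_j'\ne0$ whenever $\delta_j\ne0$. Then*

$$q=\sum_j\big(c_j'\,g_j^-(\delta_j)+\eta v_j\,g_j^+(\delta_j)\big)$$

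*satisfies $\Phi(p(c),q)\ne0$.*

*Proof.* The vectors $u_\pm=\sum_j(c_j'\pm\eta v_j)\,a(\tau_j\pm\eta\delta_j)$ come from $k$-sparse signals, and $q=(u_+-u_-)/2$. Independence of any $2k$ values of $a$ gives $q\ne0$.

Write $p=p(c)$. By continuity, $(u_++u_-)/2=p+o(1)$ uniformly as $\eta\to0$. Hence

$$u_+u_+^*-u_-u_-^*=2(pq^*+qp^*)+o(1)\|q\|.$$

Suppose that $\Phi(p,q)=0$. Then $pq^*+qp^*$ has zero diagonal, while

$$\|pq^*+qp^*\|^2=2\|p\|^2\|q\|^2+2(p^*q)^2\ge2\|p\|^2\|q\|^2.$$

This contradicts (4) for small $\eta$. ∎

Fix such an $\eta$. Let $X$ be the space of triples $(c,v,s)\in(\mathbb C^k)^3$ with $\|c\|=\|(v,s)\|=1$, modulo a common phase. It is the sphere bundle of $E=L^{\oplus2k}$, where $L$ is the Hopf line bundle over $\mathbb{CP}^{k-1}$. It has dimension $6k-3$ and carries the free involution $(v,s)\mapsto-(v,s)$.

*2) The obstruction.*

**Lemma 13.** *If there is a continuous odd map $X\to\mathbb R^N\setminus\{0\}$, then $N\ge6k-3-2\nu$. If $\nu=0$, the class $w\in H^1(X/\pm;\mathbb F_2)$ of the double cover satisfies $w^{6k-3}\ne0$, and such a map requires $N\ge6k-2$.*

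*Proof.* Normalize the map to take values in $S^{N-1}$. Let $G=\mathbb Z/2$, and let $\sigma$ be its sign representation. We use two standard facts [19, §2.7], [20].

- In $K_G(S^{N-1})=K(\mathbb{RP}^{N-1})$, we have $2^r(1-\sigma)=0$, where $r=\lfloor(N-1)/2\rfloor$.
- For a complex $G$-bundle $V$ over a compact space $B$, the kernel of $K_G(B)\to K_G(S(V))$ is generated by $\sum_j(-1)^j\Lambda^jV$.

Take $B=\mathbb{CP}^{k-1}$ with trivial action, and $V=E\otimes\sigma$. Then

$$K_G(B)=\mathbb Z[t,\sigma]/(t^k,\sigma^2-1),\qquad L=1+t.$$

The odd map shows that $2^r(1-\sigma)$ vanishes on $X=S(V)$. It is therefore a multiple of $(1-\sigma L)^{2k}$. Substituting $\sigma=-1$ shows that $2^{r+1}(2+t)^{-2k}$ has integer coefficients modulo $t^k$. Its coefficient of $t^{k-1}$ is

$$\pm\,2^{\,r+1-(3k-1)}\binom{3k-2}{k-1}.$$

So $r\ge3k-2-\nu$, which proves the first claim.

The space $X/\pm$ is the real projective bundle of $E$. The total Stiefel–Whitney class of $E$ is $(1+h)^{2k}$, where $h$ generates $H^2(B;\mathbb F_2)$. By the projective bundle formula, $w^{6k-3}$ evaluates on the fundamental class to the coefficient of $h^{k-1}$ in $(1+h)^{-2k}$. This is $\binom{3k-2}{k-1}$ modulo $2$. An odd map to $S^{N-1}$ forces $w^N=0$, and the second claim follows. ∎

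*3) The interval.* Define

$$q(c,v,s)=\sum_j\Big((|c_j|+\eta)\frac{s_j}{|s_j|}\,g_j^-(|s_j|)+\eta v_j\,g_j^+(|s_j|)\Big),$$

where the first term is zero if $s_j=0$. This is continuous because $g_j^-(0)=0$. The map

$$\Psi=\Big(\Phi\big(p(c),q(c,v,s)\big),\ \big(\operatorname{Im}\bar c_js_j\big)_{j\le k}\Big)$$

is invariant under a common phase and odd in $(v,s)$. So it defines an odd map $X\to\mathbb R^{m+k+1}$.

We show that $\Psi$ has no zero. Suppose that $\operatorname{Im}\bar c_js_j=0$ for all $j$. When $s_j\ne0$, choose $\kappa_j=\pm1$ with $c_j=\kappa_j|c_j|s_j/|s_j|$, and set

$$c_j'=\kappa_j(|c_j|+\eta)\frac{s_j}{|s_j|},\qquad\delta_j=\kappa_j|s_j|.$$

When $s_j=0$, set $c_j'=c_j$ and $\delta_j=0$. Then $q(c,v,s)$ is the vector of Lemma 12, so $\Phi\ne0$.

Lemma 13 with $N=m+k+1$ gives $m\ge5k-4-2\nu$. If $\nu=0$, it gives $m\ge5k-3$.

*4) The disc.* Assume that $\nu=0$. Consider tuples $(\phi,r,v,\delta)$ with $\phi\in(S^1)^k$, with $r$ a unit vector in $\mathbb R^k$, and with $(v,\delta)$ a unit vector in $\mathbb C^{2k}$. Let $\{\pm1\}^k$ act by negating the triples $(\phi_j,r_j,\delta_j)$, and let $S^1$ act by multiplying $(\phi,v)$. The product group acts freely. The quotient $\tilde X$ is a closed manifold of dimension $6k-3$, with the involution $(v,\delta)\mapsto-(v,\delta)$.

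The formulas $c_j=r_j\phi_j$ and $s_j=\phi_j\delta_j$ define a map $\tilde X\to X$ that commutes with the involutions. It is a diffeomorphism over the open set where every $c_j$ is nonzero. The induced map $\tilde X/\pm\to X/\pm$ thus has degree one modulo $2$. By Lemma 13, $w^{6k-3}$ pulls back to a nonzero class.

Now put

$$q=\sum_j\big((|r_j|+\eta)\phi_j\,g_j^-(\delta_j)+\eta v_j\,g_j^+(\delta_j)\big).$$

Then $\Phi(p(c),q)$ is a well-defined continuous odd map $\tilde X\to\mathbb R^{m+1}$. At any point, choose a representative with all $r_j\ge0$. Lemma 12 with $c_j'=(r_j+\eta)\phi_j$ shows that the value is nonzero. Hence $m+1\ge6k-2$, which completes Theorem 2. ∎

### E. Proofs for Finite Dictionaries

*Proof of Theorem 4.* If $m\ge3k-1$, restrict the dictionary of case R to $n$ locations and add zero rows. Theorem 1 gives depth $O(k^3)$.

Conversely, assume statement 1. We show that a decoder of bounded depth must also work on a continuous family of columns.

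There are finitely many trees of depth at most $D$, apart from their constants. Pass to a sequence of $n$ along which only the constants vary, and take a nonprincipal ultrapower $\mathbb F$ of $\mathbb R$. This is a real closed field, and the trees define a single tree over $\mathbb F$.

Let $\Gamma\subset\mathbb F^m$ be the semialgebraic set of $u$ for which this tree maps $|u|$ to $\pm u$. Two vectors of $\Gamma$ with equal moduli agree up to sign. The $j$th columns of the matrices define vectors $b_j\in\mathbb F^m$, $j=1,2,\dots$. By Łoś's theorem, any $2k$ of them are independent, and the span of any $k$ lies in $\Gamma$. By quantifier elimination, the set

$$\mathcal G=\{(x_1,\dots,x_k):\operatorname{span}(x_1,\dots,x_k)\subset\Gamma\}$$

is semialgebraic. The facts from semialgebraic geometry used below hold over every real closed field [21].

Let $W$ be an algebraic set that is minimal among those containing infinitely many $b_j$. Then $W$ is irreducible, and the set $S$ of the $b_j$ in $W$ is Zariski dense in it. Thus $S^k\subset\mathcal G$ is Zariski dense in the irreducible set $W^k$. The span of $W$ has dimension at least $2k$, so we may assume that the first $k$ coordinates are independent on $W$. No minor of the top $k\times k$ block of $(x_1,\dots,x_k)$ then vanishes identically on $W^k$.

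Choose a point of $S^k$ at which:

- all these minors are nonzero;
- each polynomial in a description of $\mathcal G$ is nonzero, unless it vanishes on all of $W^k$;
- each component is a nonsingular point of $W$.

The components have smooth semialgebraic neighborhoods $N_j\subset W$ such that $\prod_jN_j\subset\mathcal G$ and the minors are nonzero throughout this product. Every nonempty open subset of $N_j$ is Zariski dense in $W$.

We next choose points $x_j\in N_j$ and tangent vectors $t_j$ at $x_j$, one pair at a time, so that all $2k$ vectors are independent. Let $U$ be the span of the earlier choices, so that $\dim U\le2k-2$. Take a nonempty, semialgebraically connected, open subset of $N_j\setminus U$. If no suitable pair existed, its map to the projective space of $\mathbb F^m/U$ would have zero differential, and so would be constant. Then $W$ would lie in a subspace of dimension at most $2k-1$, a contradiction.

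Take semialgebraic $C^1$ curves $\gamma_j$ in $N_j$ with $\gamma_j(0)=x_j$ and $\gamma_j'(0)=t_j$. They satisfy (i) of Lemma 11. They satisfy (ii) because, as $s\to0$,

$$\frac{\gamma_j(s)+\gamma_j(-s)}2\to x_j,\qquad\frac{\gamma_j(s)-\gamma_j(-s)}{2s}\to t_j .$$

The Borsuk–Ulam theorem holds for continuous semialgebraic maps over $\mathbb F$, by the Tarski–Seidenberg transfer principle. So the proof of Lemma 11 applies. If $m\le3k-2$, it produces $u,v\in\Gamma$ with $|u|=|v|$ and $u\ne\pm v$, which is impossible. ∎

*Proof of Theorem 5.* Put $H=2^{k(k+1)}\cdot2k(n+1)^k$. For $1\le s\le k$ and integer polynomials $Q,G_1,\dots,G_{2k}$ of degree at most $s$ and norm at most $H$, consider the $2k\times2s$ matrix with rows

$$\rho_\ell(t_\ell)=\big((G_\ell(t_\ell)t_\ell^\alpha)_{0\le\alpha<s},\ (-Q(t_\ell)t_\ell^\alpha)_{0\le\alpha<s}\big).$$

Call $z$ *good* if its entries are distinct and every minor of every such matrix that vanishes at $t=z$ vanishes identically. There are $2^{\operatorname{poly}(k,\log n)}$ minors, each of degree at most $4k^2$. By the Schwartz–Zippel lemma, $z$ is good with probability at least $1-2^{-k}$, for some $Z>2H^2$ of the stated size. Fix a good $z$.

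Let $x$ have exactly $s\ge1$ nonzero entries, and let $u=Ax$. Write $\sum_jx_j/(t-j)=P/Q$, where $Q=\prod_{x_j\ne0}(t-j)$. Then $P$ and $Q$ are coprime, $\deg P<s$, and $u\ne0$.

Let $\Lambda_s$ be the lattice of tuples $(G_1,\dots,G_{2k})$ of integer polynomials of degree at most $s$ such that:

- $G_\ell=0$ whenever $y_\ell=0$;
- some real polynomial $R$ of degree below $s$ satisfies $y_\ell G_\ell(z_\ell)=R(z_\ell)$ for all $\ell$.

This lattice depends on $x$ only through $s$ and $y$. It contains $g=(\operatorname{sgn}(u_\ell)Q)_\ell$, which has norm at most $2k(n+1)^k$.

We claim that every vector of $\Lambda_s$ with norm at most $H$ is an integer multiple of $g$. After multiplying $G_\ell$ by $\operatorname{sgn}(u_\ell)$, we have $(PG_\ell-RQ)(z_\ell)=0$. So every row $\rho_\ell(z_\ell)$ annihilates the nonzero coefficient vector of $(P,R)$, and the $2k$ rows are dependent.

Choose a minimal dependent set of rows and an index $\ell$ in it. By goodness, the set remains dependent when $z_\ell$ is replaced by any $t$. Hence $\rho_\ell(t)$ lies in the span of the other rows, and $PG_\ell=RQ$ identically. Coprimality gives $G_\ell=\lambda Q$ and $R=\lambda P$ for an integer $\lambda$ with $|\lambda|\le H$.

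For every $i$ with $u_i\ne0$, the integer polynomial $G_i-\lambda Q$ now vanishes at $z_i>2H^2$. Its coefficients are at most $2H^2$ in modulus, so it is zero. This proves the claim.

Suppose that $x'$ has sparsity at most $s$ and the same data. Its vector $g'$ lies in $\Lambda_s$ and has norm at most $H$. Since the denominators are monic, $g'=\pm g$. Thus the supports agree and $Ax'=\pm Ax$, so $x'=\pm x$. This proves uniqueness.

For rational $y\ne0$, try each $s\le k$. Compute a basis of $\Lambda_s$ by integer linear algebra and run the LLL algorithm [22]. The rank is at most $2k(k+1)$, so for the correct $s$ it returns a nonzero vector of norm at most $H$. This vector reveals $Q$ and the signs, up to a common sign. Interpolate $P$, find the integer roots $j$ of $Q$, and set $x_j=P(j)/Q'(j)$. Accept the candidate if it reproduces $y$. Every step takes polynomial time. ∎

## IV. Discussion and Conclusion

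The value of the signs depends on the set of locations. On a finite grid they cost no measurements [1], [2], and Theorem 5 shows that this remains true for polynomial-time recovery. On an interval they cost exactly $k-1$ measurements. They cost the same on a grid if, as in Prony's method, the number of operations may not grow with the grid size.

For complex signals, robust recovery on an interval needs $(5+o(1))k$ measurements, whereas $4k-2$ suffice on any finite grid. We determined the exact number for infinitely many $k$, both on the interval and in the disc.

Three questions remain open.

1. Without robustness, we know only that the least number of complex measurements on an interval lies between $4k-2$ and $5k-3$.
2. For the disc we proved the matching lower bound only when $\binom{3k-2}{k-1}$ is odd. Does $6k-O(\log k)$ hold for all $k$?
3. Our designs need polynomially many bits of precision, but the proved noise amplification is $2^{O(k^3)}$, in addition to the conditioning of the linear problem. How much redundancy is needed to make this factor moderate?

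## References

[1] M. Akçakaya and V. Tarokh, "New conditions for sparse phase retrieval," arXiv:1310.1351, 2013.

[2] Y. Wang and Z. Xu, "Phase retrieval for sparse signals," arXiv:1310.0873, 2013.

[3] M. Akçakaya and V. Tarokh, "A frame construction and a universal distortion bound for sparse representations," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[4] Y. Chen, Y. C. Eldar and A. J. Goldsmith, "An algorithm for exact super-resolution and phase retrieval," arXiv:1310.7552, 2013.

[5] R. Beinert and G. Plonka, "Sparse phase retrieval of one-dimensional signals by Prony's method," arXiv:1701.08947, 2017.

[6] M. Cho, C. Thrampoulidis, W. Xu and B. Hassibi, "Phaseless super-resolution in the continuous domain," arXiv:1609.08522, 2016.

[7] V. Nakos, "Almost optimal phaseless compressed sensing with sublinear decoding time," arXiv:1701.06437, 2017.

[8] Ç. Yapar, V. Pohl and H. Boche, "Fast compressive phase retrieval from Fourier measurements," arXiv:1410.7351, 2014.

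[9] D. Kapetanović, "Signal recovery from product of two Vandermonde matrices," arXiv:2401.15517, 2024.

[10] N. Dym and S. J. Gortler, "Low-dimensional invariant embeddings for universal geometric learning," *Found. Comput. Math.*, 2024.

[11] P. Jaming, "Uniqueness results in an extension of Pauli's phase retrieval problem," *Appl. Comput. Harmon. Anal.*, vol. 37, 2014.

[12] B. G. Bodmann and N. Hammen, "Stable phase retrieval with low-redundancy frames," *Adv. Comput. Math.*, vol. 41, 2015.

[13] J. Buczyński, T. Januszkiewicz, J. Jelisiejew and M. Michałek, "Constructions of $k$-regular maps using finite local schemes," *J. Eur. Math. Soc.*, vol. 21, 2019.

[14] T. Heinosaari, L. Mazzarella and M. M. Wolf, "Quantum tomography under prior information," *Comm. Math. Phys.*, vol. 318, 2013.

[15] M. Kech, P. Vrana and M. M. Wolf, "The role of topology in quantum tomography," *J. Phys. A*, vol. 48, 2015.

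[16] A. Andoni, D. Hsu, K. Shi and X. Sun, "Correspondence retrieval," *Proc. COLT*, 2017.

[17] M. J. Song, I. Zadik and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," arXiv:2106.10744, 2021.

[18] Y. C. Eldar and S. Mendelson, "Phase retrieval: Stability and recovery guarantees," *Appl. Comput. Harmon. Anal.*, vol. 36, 2014.

[19] M. F. Atiyah, *K-Theory*. Benjamin, 1967.

[20] G. Segal, "Equivariant K-theory," *Publ. Math. IHÉS*, vol. 34, 1968.

[21] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[22] A. K. Lenstra, H. W. Lenstra and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, 1982.
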